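# Nearly sharp invariance principles for a class of sums of $k$-wise independent random variables and for their supremum

Claude

*Autonomous unpublished manuscript*

**Summary.** We take a countable class of functions, bounded by 1, whose covering numbers grow polynomially with exponent $L\ge1$. We compare the normalized sums of these functions over a $k$-wise independent sample with the same sums over an i.i.d. sample. The distributions of the two suprema are within Lévy distance $O(k^{-1/2}\log^3k)$. The samples can also be coupled so that, with probability $1-O(1/k)$, all the sums agree up to $O(k^{-1/(2L)}\log^2k)$. These bounds do not depend on the sample size or on the underlying distribution. The exponent $1/2$ is optimal, and so is $1/(2L)$ for every integer $L$.

## 1. The question to be studied

Let $\xi_1,\dots,\xi_n$ have a common distribution $\mu$ on a measurable space $(X,\mathcal X)$. Assume only that they are **$k$-wise independent** for some $2\le k\le n$, that is, any $k$ of them are independent. Let $\xi_1',\dots,\xi_n'$ be an i.i.d. sample from $\mu$. Write $\mu(f)=\int f\,d\mu$ and
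$$S_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(\xi_i)-\mu(f)\bigr),\qquad S_n'(f)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(\xi'_i)-\mu(f)\bigr).$$

**Definition of a $(D,L)$-class.** Let $D,L\ge1$. A countable class $\mathcal F$ of measurable functions $f:X\to[-1,1]$ is a $(D,L)$-class if, for every probability measure $\nu$ and every $0<\varepsilon\le1$, it contains an $\varepsilon$-net for the $L_1(\nu)$-distance with at most $D\varepsilon^{-L}$ elements.

These are the classes with polynomially increasing covering numbers of Major [13]. By a theorem of Haussler [11], the indicators of a countable class of sets of Vapnik–Červonenkis (VC) dimension at most $d$ form such a class, with $L=d$ and $D=e(d+1)(2e)^d$.

Major estimated the tail distribution of $\sup_{f\in\mathcal F}S_n'(f)$ by separating a finite net from a small, irregular remainder. His treatment of the remainder [14] looks at only a few sample points at a time, and moment estimates for the net do the same. This suggests that his upper bounds need little independence.

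I ask a stronger question. **Is the distribution of the supremum itself nearly determined by the $k$-dimensional marginals of the sample, with $k$ not depending on $n$?** Chaining cannot decide this, since it gives only upper bounds and loses constant factors. I also ask the same question about the whole process $S_n(f)$, $f\in\mathcal F$.

Below, $C$ and $c$ denote positive universal constants, and $K$ denotes constants depending only on $D$ and $L$. Their values may change from line to line.

## 2. Two instructive examples

The following examples show the best accuracy we can hope for. Their proofs are in Section 9.

**Example 1.** *Let $\mu$ be uniform on $\{-1,1\}$, and let $\mathcal F$ consist of the function $f(x)=x$. For every $k\ge2$ and $n\ge n_0(k)$ there is a $k$-wise independent sample for which the Lévy distance between the distributions of $S_n(f)$ and $S_n'(f)$ is at least $ck^{-1/2}$.*

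**Example 2.** *Let $d\ge1$, $k\ge2$ and $n\ge C2^dk$. There are a finite class of sets of VC dimension at most $d$, with class of indicators $\mathcal F$, and a $k$-wise independent sample such that every coupling with an i.i.d. sample satisfies*
$$\mathbb P\Bigl(\sup_{f\in\mathcal F}|S_n(f)-S_n'(f)|\ge ck^{-1/(2d)}\Bigr)\ge\frac12 .$$

The first obstruction comes from a single sum. The second grows with the dimension. We shall see that the second gives the right exponent for the whole process, but that it does not affect the distribution of the supremum.

## 3. The main results

**Theorem 1.** *Let $\mathcal F$ be a $(D,L)$-class whose elements have variance at most $\sigma^2$ under $\mu$, where $0<\sigma\le1$. Let $b$ be a bounded function on $\mathcal F$, and put*
$$M=\sup_{f\in\mathcal F}\bigl(S_n(f)+b(f)\bigr),\qquad M'=\sup_{f\in\mathcal F}\bigl(S_n'(f)+b(f)\bigr).$$
*Let $\ell\ge2$ be an integer with $\ell\ge\log D+L\log(2k/\sigma^2)$, and assume that $k\ge C\ell^4$. Then, with*
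$$\varepsilon=C\Bigl(\frac{\sigma\ell^3}{\sqrt k}+\frac\ell{\sqrt n}\Bigr),$$
*we have for every real $v$*
$$\mathbb P(M'>v+\varepsilon)-3e^{-\ell}\le \mathbb P(M>v)\le \mathbb P(M'>v-\varepsilon)+3e^{-\ell}.$$
*If $b=0$, then also $|EM-EM'|\le C\varepsilon$.*

Take $\sigma=1$ and the smallest admissible $\ell$. It follows that for all $2\le k\le n$ **the Lévy distance between the distributions of $M$ and $M'$ is at most $Kk^{-1/2}\log^3k$**. (For bounded $k$ this is trivial.) By Example 1, a whole class is thus no harder than one sum, apart from logarithmic factors. Absolute values are covered by the class $\mathcal F\cup(-\mathcal F)$.

**Theorem 2.** *Let $\mathcal F$ be a $(D,L)$-class. Every $k$-wise independent sample can be coupled with an i.i.d. sample so that*
$$\mathbb P\Bigl(\sup_{f\in\mathcal F}|S_n(f)-S_n'(f)|>Kk^{-1/(2L)}\log^2k\Bigr)\le\frac Kk .$$

For i.i.d. samples a $(D,L)$-class satisfies the uniform central limit theorem [21, Section 2.5]. By Theorem 2 this remains true for $k_n$-wise independent samples whenever $k_n\to\infty$, however slowly. Example 1 shows that it can fail for bounded $k_n$.

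The term $\ell/\sqrt n$ in Theorem 1 comes from the irregular remainder. It makes that theorem uninformative when $n\sigma^2$ is at most logarithmic, which is the range of Major's first two cases. For counts of sample points in sets, this range can be handled with no shift at all.

**Theorem 3.** *Let $\mathcal C$ be a countable class of measurable sets. Put $N=\sup_{A\in\mathcal C}\#\{i:\xi_i\in A\}$, and define $N'$ in the same way from the i.i.d. sample.*

*(a) If $u\ge1$ is an integer, $x\ge1$ and $k\ge Cu(u\log n+x)$, then $|\mathbb P(N\ge u)-\mathbb P(N'\ge u)|\le e^{-x}$.*

*(b) Suppose that the indicators form a $(D,L)$-class, that $\mu(A)\le(\log n)/n$ for all $A\in\mathcal C$, and that $k\ge K\log^3n$. Then the distributions of $N$ and $N'$ are within total variation distance $K/n$.*

The main step towards Theorem 1 concerns finitely many sums. Let $P$ be the distribution of $(\xi_1,\dots,\xi_n)$ on $X^n$, and let $Q=\mu^n$. Call a function *additive* if it has the form $\sum_ig_i(x_i)$ with real $g_i\in L_2(\mu)$. Its variance is the same under $P$ and $Q$.

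**Proposition.** *Let $Z_1,\dots,Z_m$ be additive functions with arbitrary means and with variances at most $\sigma^2$, where $\sigma>0$. Let $\ell\ge\max(2,\log m)$ be an integer, and let $k\ge C\ell^4$. Then for every real $v$*
$$P\Bigl(\max_jZ_j\le v\Bigr)\le Q\Bigl(\max_jZ_j\le v+\frac{C\sigma\ell^3}{\sqrt k}\Bigr)+e^{-\ell},$$
*and the same holds with $P$ and $Q$ interchanged.*

The important point is that $m$ enters only through $\log m$. In the proof I replace the indicator of $\{\max_j Z_j\le v\}$ by a product of $m$ smooth factors. Under $Q$, every partial product is close to a polynomial of low degree. These polynomials almost satisfy the recursion "multiply by the next factor". Each step of this recursion involves only one sum, so it can be checked under $P$ as well.

## 4. Polynomials multiplied by a function of one sum

A *polynomial of degree at most $r$* is a finite sum of bounded measurable functions on $X^n$, each depending on at most $r$ coordinates. We write $\|\cdot\|$ for the norm of $L_2(Q)$ and $\|\cdot\|_P$ for that of $L_2(P)$. For such a polynomial $p$,
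$$E_Pp=E_Qp\ \text{ if } r\le k,\qquad \|p\|_P=\|p\|\ \text{ if }2r\le k.\tag{4.1}$$

Let $E_i$ integrate out the $i$-th coordinate with respect to $\mu$, and put $\Delta_i=I-E_i$. A bounded function $F$ has the orthogonal Hoeffding decomposition $F=\sum_SF_S$, where $F_S=\prod_{i\in S}\Delta_i\prod_{i\notin S}E_iF$. Put
$$F^{\le r}=\sum_{|S|\le r}F_S,\qquad W_r(F)=\|F-F^{\le r}\|^2 .$$
If $p$ has degree at most $r$, then $\sum_i\|\Delta_ip\|^2=\sum_S|S|\,\|p_S\|^2\le r\|p\|^2$.

**Lemma 1.** *Let $T=\sum_i\theta_i(x_i)$, where $\mu(\theta_i)=0$, $|\theta_i|\le B$ and $\sum_i\mu(\theta_i^2)\le V$. If $p$ has degree at most $r$, then*
$$\|Tp\|\le\bigl(2\sqrt{(r+1)V}+(r+1)B\bigr)\|p\|.$$

*Proof.* The polynomial $q=Tp$ has degree at most $r+1$. Put $\sigma_i^2=\mu(\theta_i^2)$. Since $\langle\theta_iE_ip,E_iq\rangle=0$,
$$|\langle\theta_ip,q\rangle|\le\sigma_i\|p\|\|\Delta_iq\|+\sigma_i\|\Delta_ip\|\|q\|+B\|\Delta_ip\|\|\Delta_iq\| .$$
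Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *There is a universal constant $C_0$ with the following property. Let $r\ge1$ be an integer, let $k\ge C_0r$, and let $Y$ be additive with variance at most $r$. If $p$ and $p'$ have degree at most $r$, then*
$$\bigl|(E_P-E_Q)(e^{iY}pp')\bigr|\le6e^{-r}\|p\|\|p'\| .$$

*Proof.* Center each summand of $Y$, reduce it modulo $2\pi$ to $(-\pi,\pi]$, and center it again. This does not increase its variance, and it multiplies $e^{iY}$ only by a constant of modulus 1. So we may replace $Y$ by a sum $T$ as in Lemma 1, with $B=2\pi$ and $V=r$.

Let $q$ have degree at most $s$, where $r\le s\le k/4$. Applying Lemma 1 $s$ times gives $\|T^sq\|\le(16s)^s\|q\|$. The polynomial
$$q^+=q\sum_{a<s}\frac{(iT/128)^a}{a!}$$
has degree at most $2s$, and $|e^{iT/128}q-q^+|\le|T^sq|/(128^ss!)$ pointwise. By (4.1), this difference has norm at most $(e/8)^s\|q\|\le e^{-s}\|q\|$ under both $P$ and $Q$.

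Take $C_0=2^{129}$. Starting from $p$, apply this step 128 times, with $s=r,2r,4r,\dots$. We obtain a polynomial $\tilde p$ of degree at most $2^{128}r$. Under both measures, $e^{iT}p-\tilde p$ has norm at most
$$\|p\|\Bigl(\sum_{j\ge0}e^{-2^jr}\Bigr)\prod_{j\ge0}\bigl(1+e^{-2^jr}\bigr)\le3e^{-r}\|p\|.$$
Since $\tilde pp'$ has the same expectation under $P$ and $Q$, the lemma follows. ∎

Our smooth substitute for the indicator of a half-line is
$$\phi(y)=\exp(-e^y).$$
It is entire, it satisfies $|\phi(z)|\le1$ for $|\operatorname{Im}z|\le1$, and $\phi(y)^2=\phi(y+\log2)$.

**Lemma 3.** *Let $\ell\ge2$, $V\ge1$, $r\ge C\ell^4V$ and $k\ge C_0r$. Let $Y$ be additive with variance at most $V$, and let its centered summands be bounded by $B=2\sqrt Ve^{2\ell}$. If $p,p'$ have degree at most $r$ and norm at most 1, then*
$$\bigl|(E_P-E_Q)(\phi(Y)pp')\bigr|\le e^{-6\ell}.$$

*Proof.* The probability density $-\phi'$ has Fourier transform $\Gamma(1-it)$, and $|\Gamma(1-it)|\le\min(1,Ce^{-|t|})$. With $y_0=EY$, Fourier inversion gives
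$$\phi(y)-\phi(y_0)=-\frac1{2\pi}\int\Gamma(1-it)\,\frac{e^{ity}-e^{ity_0}}{it}\,dt .$$
Put $\delta(t)=(E_P-E_Q)\bigl((e^{itY}-e^{ity_0})pp'\bigr)$. We have three bounds:

- $|\delta(t)|\le C|t|rB$ for all $t$, by Lemma 1 and (4.1);
- $|\delta(t)|\le6e^{-r}$ for $|t|\le\sqrt{r/V}$, by Lemma 2;
- $|\delta(t)|\le4$ for all $t$.

Split the integral at $|t|=e^{-r}$ and at $|t|=\sqrt{r/V}$. The quantity to be estimated is then at most
$$C\bigl(rBe^{-r}+re^{-r}+e^{-\sqrt{r/V}}\bigr).$$
This is less than $e^{-6\ell}$ if the constant in the condition on $r$ is large enough. ∎

## 5. The high-degree part of a product

This section concerns only the product measure $Q$. We pass from $X^n$ to the cube $\{-1,1\}^n$ with the uniform measure, and use the notation $W_a$ there too.

A *restriction $R$ of rate $\gamma$* leaves each sign free with probability $\gamma$ and gives the other signs uniform random values, independently for different coordinates. The restricted function is denoted by $G_R$. I use the following form of Håstad's switching lemma ([10]; see [16, Section 4.4]).

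**Switching lemma.** *Let $\chi$ be a product of any number of $\{0,1\}$-valued functions on the cube, each depending on at most $w$ signs. Let $R$ have rate $1/(10w)$, and let $b\ge1$ be an integer. With probability at least $1-2^{-b}$, the function $\chi_R$ has a decision tree of depth less than $b$, and hence has degree less than $b$.*

Given a bounded real function $F$ on $X^n$ and $0<\alpha\le1$, define a random function on the cube as follows. Draw $x^+$ from $Q$. Obtain $x^-$ from it by resampling each coordinate, independently, with probability $\alpha$. Put
$$F^*(\epsilon)=F(x_1^{\epsilon_1},\dots,x_n^{\epsilon_n}).$$

**Lemma 4.** *Let $R$ be an independent restriction of rate $\gamma$. If $\alpha\gamma r\ge4a+16$, then $W_r(F)\le2EW_a(F_R^*)$.*

*Proof.* For a real function $G$ on the cube and $0\le z\le1$ we have $\sum_Sz^{|S|}\|G_S\|^2=EG(\epsilon)G(\epsilon')$, where $\epsilon'$ arises from $\epsilon$ by flipping each sign with probability $(1-z)/2$. Apply this to $G=F_R^*$ and average. The two resulting arguments of $F$ differ by resampling each coordinate with probability $\lambda(1-z)$, where $\lambda=\alpha\gamma/2$. Hence the average equals $\sum_S\|F_S\|^2(1-\lambda+\lambda z)^{|S|}$. Comparing coefficients, we get
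$$EW_a(F_R^*)=\sum_S\|F_S\|^2\,\mathbb P\bigl(\mathrm{Bin}(|S|,\lambda)>a\bigr).$$
If $|S|>r$, the binomial variable has mean at least $2a+8$. By Chebyshev's inequality it exceeds $a$ with probability at least $1/2$. ∎

**Lemma 5.** *Let $\ell\ge2$ be an integer, $m\le e^\ell$ and $V\ge1$. Let $Y_1,\dots,Y_m$ be additive with variances at most $V$, and put $F=\prod_j\phi(Y_j)$. If $r\ge C\ell^4V$, then $W_r(F)\le e^{-6\ell}$.*

*Proof.* Put
$$w=9\ell,\quad s=4\ell,\quad\tau=\frac1{40\ell},\quad b=20\ell s,\quad a=b+s(w+1),\quad\alpha=\frac{\tau^2\ell}V,\quad\gamma=\frac1{10w}.$$
The condition of Lemma 4 holds for $r\ge C\ell^4V$.

*Step 1: large and small coefficients.* On the cube, $Y_j=\sum_ig_{ij}(x_i)$ becomes a constant plus $\sum_ic_{ij}\epsilon_i$, where $c_{ij}=(g_{ij}(x_i^+)-g_{ij}(x_i^-))/2$. The variable
$$U_j=\sum_i\min(1,c_{ij}^2/\tau^2)$$
is a sum of independent terms in $[0,1]$, with mean at most $\alpha V/(2\tau^2)=\ell/2$. Thus $Ee^{U_j}\le e^\ell$, and $\max_jU_j\le w$ except with probability $e^{-7\ell}$.

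Fix $x^\pm$ for which $\max_j U_j\le w$. Write $Y_j=h_j+y_j$ on the cube, where $y_j$ is the sum of the terms $c_{ij}\epsilon_i$ with $|c_{ij}|\le\tau$. Then $h_j$ depends on at most $w$ signs, and $y_j$ has variance at most $w\tau^2$. By Khintchine's inequality, $y_*=\max_j|y_j|$ satisfies
$$\|y_*\|_{4s}\le m^{1/(4s)}\sqrt{4sw}\,\tau\le e^{-1}.\tag{5.1}$$

*Step 2: Taylor expansion in the small parts.* The function $t\mapsto\prod_j\phi(h_j+ty_j)$ is bounded by 1 in the strip $|\operatorname{Im}t|\le1/y_*$. Taylor's formula and Cauchy's estimate give
$$F^*=\sum_{|\nu|<s}q_\nu G_\nu+H,\qquad|H|\le y_*^s .$$
Here $\nu=(\nu_1,\dots,\nu_m)$ runs over multi-indices, and
$$q_\nu=\prod_{j:\nu_j>0}\frac{\phi^{(\nu_j)}(h_j)}{\nu_j!}\,y_j^{\nu_j},\qquad G_\nu=\prod_{j:\nu_j=0}\phi(h_j).$$
The degree of $q_\nu$ is at most $s(w+1)$, and Cauchy's estimate gives $|q_\nu|\le y_*^{|\nu|}$. By (5.1), $\|q_\nu\|_4\le1$ and $\|H\|_2\le e^{-s}$.

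*Step 3: the large parts.* Consider the seminorm $[G]=(E_RW_a(G_R))^{1/2}$, which is at most $\|G\|_2$. The function $G_\nu$ is the average, over $u\in[0,1]^m$, of the functions
$$\chi=\prod_{j:\nu_j=0}\mathbf 1\{\phi(h_j)\ge u_j\}.$$
The switching lemma applies to each such $\chi$. So $(q_\nu\chi)_R$ has degree at most $a$ except with probability $2^{-b}$. The Cauchy–Schwarz inequality gives $[q_\nu\chi]^2\le2^{-b/2}\|q_\nu\|_4^2$, and therefore $[q_\nu G_\nu]\le2^{-b/4}$.

There are at most $(m+1)^s\le e^{2\ell s}$ multi-indices, so
$$[F^*]\le e^{2\ell s}2^{-5\ell s}+e^{-s}\le2e^{-4\ell}.$$
Lemma 4 now gives $W_r(F)\le2(e^{-7\ell}+4e^{-8\ell})\le e^{-6\ell}$. ∎

## 6. The proof of the Proposition

We begin with a general observation. Let $\chi_1,\dots,\chi_m$ be measurable functions from $X^n$ to $[0,1]$, and let $r\le k$. Put $F_j=\chi_1\cdots\chi_j$ and $p_j=F_j^{\le r}$, with $F_0=p_0=1$. Then
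$$F_j-p_j=\chi_j(F_{j-1}-p_{j-1})-(p_j-\chi_jp_{j-1}).$$
Read in $L_2(Q)$, this identity gives
$$\|p_j-\chi_jp_{j-1}\|\le W_r(F_j)^{1/2}+W_r(F_{j-1})^{1/2}.\tag{6.1}$$
Read in $L_2(P)$, it bounds $\|F_m-p_m\|_P$ by induction. Since $E_Pp_m=E_Qp_m=E_QF_m$, we get
$$|E_PF_m-E_QF_m|\le\sum_{j=1}^m\|p_j-\chi_jp_{j-1}\|_P.\tag{6.2}$$

Now put $r=\lfloor k/C_0\rfloor$ and $V=ck/\ell^4$, with $c$ so small that the condition $r\ge C\ell^4V$ of Lemmas 3 and 5 holds. The assumption on $k$ ensures that $V\ge1$. Define
$$Y_j=\frac{\sqrt V}\sigma(Z_j-v)-3\ell,\qquad F=\prod_{j=1}^m\phi(Y_j).$$

Let $\tilde Y_j$ arise from $Y_j$ by replacing each centered summand by zero wherever its absolute value exceeds $\sqrt Ve^{2\ell}$. Its variance is still at most $V$. By Chebyshev's inequality for the individual summands, $\tilde Y_j=Y_j$ for all $j$ except with probability $me^{-4\ell}\le e^{-3\ell}$, under both $P$ and $Q$.

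Apply the observation to $\chi_j=\phi(\tilde Y_j)$. Lemma 5 and (6.1) give $\|p_j-\chi_jp_{j-1}\|^2\le4e^{-6\ell}$. Moreover, $\|p_j\|\le1$ and
$$(p_j-\chi_jp_{j-1})^2=p_j^2-2\phi(\tilde Y_j)p_jp_{j-1}+\phi(\tilde Y_j+\log2)p_{j-1}^2 .$$
By (4.1) and Lemma 3, it follows that $\|p_j-\chi_jp_{j-1}\|_P^2\le7e^{-6\ell}$. Hence (6.2) yields
$$|E_PF-E_QF|\le3me^{-3\ell}+2e^{-3\ell}\le5e^{-2\ell}.$$

If $\max_jZ_j\le v$, then $F\ge1-me^{-3\ell}\ge1-e^{-2\ell}$. If $\max_jZ_j>v+4\ell\sigma/\sqrt V$, then $F\le\exp(-e^\ell)\le e^{-2\ell}$. Therefore
$$P\bigl(\max_jZ_j\le v\bigr)\le Q\bigl(\max_jZ_j\le v+4\ell\sigma/\sqrt V\bigr)+7e^{-2\ell},$$
and the same holds with $P$ and $Q$ interchanged. Finally, $7e^{-2\ell}\le e^{-\ell}$ and $4\ell/\sqrt V=C\ell^3/\sqrt k$. ∎

## 7. The irregular remainder. The proof of Theorems 1 and 3

Put
$$\omega(\rho)=\sup\{|S_n(f)-S_n(g)|:\ f,g\in\mathcal F,\ \mu(|f-g|)\le\rho\}.$$

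**Lemma 6.** *Let $\mathcal F$ be a $(D,L)$-class and $0<\rho\le1$. Let $\ell\ge2$ be an integer with $\ell\ge\log D+L\log(2\ell/\rho)$, and assume that $q=16\ell\le k$. Then*
$$\|\omega(\rho)\|_q\le C\bigl(\sqrt{\ell\rho}+\ell/\sqrt n\bigr).$$
*In particular, $\omega(\rho)$ exceeds $e$ times this bound with probability at most $e^{-16\ell}$.*

*Proof. Step 1: small functions.* Put $\rho_*=q/n$. Let $\mathcal H$ consist of the functions $|f-g|/2$ with $f,g\in\mathcal F$ and $\mu(|f-g|)\le\rho_*$. With $A=D^2(q/\rho_*^2)^{2L}$, I claim that
$$E\sup_{h\in\mathcal H}\prod_{i\le q}h(\xi_i')\le A(e^4\rho_*)^q.\tag{7.1}$$
This is a variant of Theorem 1A of [14].

Write $\Sigma(h)=\sum_{i\le n}h(\xi_i')$. Jensen's inequality gives $E(e^{-\Sigma(h)}\mid\xi_1',\dots,\xi_q')\ge e^{-2q}$ for every $h\in\mathcal H$. So the left side of (7.1) is at most
$$e^{2q}\,E\sup_{h\in\mathcal H}e^{-\Sigma(h)}\prod_{i\le q}h(\xi_i').$$
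By exchangeability we may average this supremum over all ordered $q$-tuples of distinct indices.

Fix the sample, and take a $(\rho_*/n)$-net of $\mathcal F$ for its empirical measure. It provides at most $A$ nonnegative functions $h'$ such that every $h\in\mathcal H$ satisfies $\Sigma(|h-h'|)\le\rho_*$ for one of them. Then $\tilde h=h'+\rho_*$ dominates $h$ on the sample, and $\Sigma(\tilde h)\le\Sigma(h)+2q$. For a fixed $\tilde h$, the average of $e^{-\Sigma(\tilde h)}\prod\tilde h$ over the $q$-tuples is at most
$$\frac{e^{-\Sigma(\tilde h)}\Sigma(\tilde h)^q}{n(n-1)\cdots(n-q+1)}\le\frac{(q/e)^q}{(n/e)^q}=\rho_*^q .$$
This proves (7.1).

For numbers $a_i\in[0,1]$, the quantity $(\sum_ia_i-q)_+^q$ is at most the sum of $a_{i_1}\cdots a_{i_q}$ over ordered tuples of distinct indices. So (7.1) and $q$-wise independence imply
$$\Bigl\|\sup_{h\in\mathcal H}\sum_ih(\xi_i)\Bigr\|_q\le q+e^4qA^{1/q}.\tag{7.2}$$

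*Step 2: chaining.* Even moments of order at most $k$ are the same as in the independent case. Thus Bernstein's inequality gives, for $|h|\le2$,
$$\|S_n(h)\|_q\le C\bigl(\sqrt{q\operatorname{Var}_\mu h}+q/\sqrt n\bigr).\tag{7.3}$$

Put $\rho_j=4^{-j}\rho$, and let $J$ be the first $j\ge0$ with $\rho_j\le\rho_*$. Let $\pi_jf$ be a point nearest to $f$ in a $\rho_j$-net for $L_1(\mu)$ with at most $D\rho_j^{-L}$ elements. Since $L\le\ell$, we have $(D\rho_j^{-L})^{2/q}\le C2^{j/4}$ and $A^{1/q}\le C2^{J/2}$. We bound three kinds of terms in $L_q$.

- The maximum of $|S_n(\pi_0f-\pi_0g)|$ over the pairs with $\mu(|f-g|)\le\rho$ has norm at most $C(\sqrt{q\rho}+q/\sqrt n)$, by (7.3).
- For $1\le j\le J$, the maximum of $|S_n(\pi_jf-\pi_{j-1}f)|$ has norm at most $C2^{j/4}\sqrt{q\rho_{j-1}}$, by (7.3). These bounds add up to at most $C\sqrt{q\rho}$.
- The supremum of $|S_n(f-\pi_Jf)|$ has norm at most $C2^{J/2}q/\sqrt n$, by (7.2). Here either $J=0$ or $2^J\le2\sqrt{n\rho/q}$.

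The lemma follows by adding these bounds. ∎

**Proof of Theorem 1.** Take $\rho=\sigma^2\ell/k$. Lemma 6 applies to both samples. Choose a $\rho$-net in $L_1(\mu)$ with at most $D\rho^{-L}\le e^\ell$ elements, and a nearest-point map $\pi$. For $g$ in the range of $\pi$ put
$$Z_g=S_n(g)+\sup\{b(f):\pi f=g\}.$$
Then $|M-\max_gZ_g|\le\omega(\rho)$, and $\omega(\rho)\le C(\sigma\ell/\sqrt k+\ell/\sqrt n)$ except with probability $e^{-\ell}$. The same is true for the i.i.d. sample. The Proposition, applied to the $Z_g$, gives the two tail inequalities.

Now let $b=0$. By (7.3) and Lemma 6, the $L_2$-norms of $M$ and $M'$ are at most $B=C(\sigma\sqrt\ell+\ell/\sqrt n)$. Integrate the tail inequalities over $|v|\le Be^{\ell/2}$, and use Chebyshev's inequality elsewhere. This gives $|EM-EM'|\le2\varepsilon+8Be^{-\ell/2}$. Since $e^{-\ell/2}\le k^{-1/2}$, the bound is at most $C\varepsilon$. ∎

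**Proof of Theorem 3.** (a) We may assume that $u\le n$. For each $u$-element set of indices, take the indicator of the event that no member of $\mathcal C$ contains all the corresponding points. The product of these $m\le n^u$ functions $\chi_j$ is the indicator of $\{N<u\}$.

Apply Lemma 4 with $\alpha=1$ and $\gamma=1/(10u)$ to the partial products $F_j$. By the switching lemma, $W_r(F_j)\le2^{1-a}$ for $r=10u(4a+16)$.

Here $p_j-\chi_jp_{j-1}$ is itself a polynomial, of degree at most $r+u$. If $k\ge2(r+u)$, then (4.1), (6.1) and (6.2) bound the difference of the two probabilities by $n^u2^{(3-a)/2}$. Take $a=3+\lceil3(u\log n+x)\rceil$.

(b) We may assume that $n$ is large. Add the zero function to the class. Apply Lemma 6 to the i.i.d. sample with $\rho=(\log n)/n$ and $\ell=\lceil\log(D+1)+2L\log n\rceil$. It gives $\mathbb P(N'\ge u_0)\le1/n$ for an integer $u_0\le K\log n$. Now use (a) with $x=2\log n$ for all $u\le u_0$, and add the errors. ∎

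## 8. The proof of Theorem 2

We may assume that $k$ is large in terms of $D$ and $L$. Put $r=\lfloor k/C_0\rfloor$ and $K_1=16C_0(D+2)$. Let $J$ be the largest integer with $2^J\le k/(K_1\log k)$. For $0\le j\le J$, take a net in $L_1(\mu)$ of mesh $\rho_j=2^{-j/L}$ with at most $D2^j$ elements, and a nearest-point map $\pi_j$.

Let $\mathcal V_j\subset L_2(\mu)$ be spanned by the centered functions of the nets up to level $j$. Choose an orthonormal basis $e_1,\dots,e_m$ of $\mathcal V_J$ adapted to these subspaces, and let $j(a)$ be the level at which $e_a$ appears. At most $D2^j$ basis vectors have level $j$, so $m\le2D2^J$. (If $m=0$, any coupling will do, and only the last paragraph of the proof is needed.)

Put $U=(S_n(e_a))_{a\le m}$ and $U'=(S_n'(e_a))_{a\le m}$. By Lemma 2 with $p=p'=1$, their characteristic functions differ by at most $6e^{-r}$ on the ball $|t|\le\sqrt r$.

*Step 1: smoothing.* Let $\eta$ be independent of the samples and have independent centered Gaussian coordinates with variances
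$$s_a^2=K_12^{j(a)}\frac{\log k}k\le1.$$
I claim that the distributions of $U+\eta$ and $U'+\eta$ are within total variation distance $5/k$.

Write the density of $\eta$ as $\psi^2$ with $\psi>0$. Let $\psi_0$ be the real function obtained by restricting the Fourier transform of $\psi$ to the ball $|t|\le\sqrt r/2$. Let $\zeta_a$ be independent standard normal variables. We use Plancherel's identity, and then the exponential Markov inequality with parameter $K_1(\log k)/(4k)$:
$$\|\psi-\psi_0\|_2^2=\mathbb P\Bigl(\sum_a\frac{\zeta_a^2}{s_a^2}>r\Bigr)\le\exp\Bigl(-\frac{K_1r\log k}{4k}+\frac{D(J+1)}2\Bigr)\le k^{-2}.$$
Consequently $\|\psi^2-\psi_0^2\|_1\le2/k$.

The Fourier transform of $\psi_0^2$ is bounded by 1 and vanishes outside $|t|\le\sqrt r$. So the convolutions of $\psi_0^2$ with the distributions of $U$ and $U'$ differ everywhere by at most $6k^{m/2}e^{-r}$. Since $2m\log k\le r/2$, their $L_1$-distance on the cube $[-k,k]^m$ is at most $6k^{2m}e^{-r}\le1/k$.

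Each of $U+\eta$ and $U'+\eta$ leaves this cube with probability at most $2m/k^2\le2/k$. Thus their densities are within $L_1$-distance $9/k$, which proves the claim.

*Step 2: the coupling.* Take a maximal coupling of the two smoothed vectors. Given their values, draw the two samples from their conditional distributions. These exist on any measurable space, because Bayes' formula gives their densities with respect to $P$ and $Q$. We obtain the two samples and two vectors $\eta,\eta'$, each with the above Gaussian distribution, such that
$$U+\eta=U'+\eta'\quad\text{with probability at least }1-5/k.\tag{8.1}$$

*Step 3: the error.* For a function $g$ with $g-\mu(g)\in\mathcal V_J$, put $\eta(g)=\sum_a\langle g,e_a\rangle\eta_a$, and define $\eta'(g)$ likewise. On the event (8.1), almost surely $S_n(g)-S_n'(g)=\eta'(g)-\eta(g)$.

Write $\pi_Jf=\pi_0f+\sum_{j=1}^J(\pi_jf-\pi_{j-1}f)$. After centering, the term of level $j$ lies in $\mathcal V_j$ and has squared norm at most $8\rho_j$. So its image under $\eta$ is Gaussian with variance at most
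$$8K_12^{j(1-1/L)}\frac{\log k}k\le Kk^{-1/L}\log k .$$
As $f$ varies, at most $k^2$ different terms occur. The Gaussian tail bound shows that, with probability at least $1-2/k$,
$$\sup_f|\eta(\pi_Jf)|\le K(J+1)k^{-1/(2L)}\log k\le Kk^{-1/(2L)}\log^2k .$$
The same holds for $\eta'$.

Finally, $1/k\le\rho_J\le(2K_1(\log k)/k)^{1/L}$. Apply Lemma 6 to both samples, with $\rho=\rho_J$ and $\ell=\lceil\log D+2L\log k\rceil$. Since $n\ge k$, it bounds $\sup_f|S_n(f-\pi_Jf)|$ and $\sup_f|S_n'(f-\pi_Jf)|$ by $Kk^{-1/(2L)}\log k$, except with probability $2/k$. Adding the errors proves the theorem. ∎

## 9. The proof of the statements in the examples

Both examples use the same construction. Let $\mu$ be uniform on a set of $p$ points. Take a random vector of $p$ nonnegative integers with sum $n$, whose moments up to order $k$ agree with those of the multinomial distribution. List the points with these multiplicities in a uniformly random order.

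Given the multiplicities, the probability that $k$ prescribed positions carry prescribed values is a polynomial of degree $k$ in the multiplicities. Hence this sample is $k$-wise independent with marginal $\mu$.

**Proof for Example 1.** Gauss–Hermite quadrature provides $k+1$ nodes with positive weights which reproduce the standard normal moments up to order $k$. The nodes are the zeros of a solution of $y''+(k+\frac32-x^2/4)y=0$. By Sturm's comparison theorem they are at least $2/\sqrt k$ apart.

Move each node to a nearest possible value of $S_n'(f)$, and solve the Vandermonde system that matches the moments of $S_n'(f)$ of orders $0,\dots,k$. As $n\to\infty$, the solution converges to the quadrature weights, so it is eventually positive. For large $n$ we thus get a $k$-wise independent sample for which the values of $S_n(f)$ are at least $1/\sqrt k$ apart.

In particular, $S_n(f)$ avoids an open interval $(t_1,t_2)\subset[0,1]$ of length $1/(2\sqrt k)$. A Lévy distance smaller than $\varepsilon$ would force
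$$\mathbb P\bigl(t_1+\varepsilon<S_n'(f)<t_2-\varepsilon\bigr)\le2\varepsilon.$$
For $\varepsilon=c/\sqrt k$ and large $n$, this contradicts the central limit theorem. ∎

**Proof for Example 2.** Choose a prime $q$ between $(4k)^{1/d}$ and $2(4k)^{1/d}$. Let $X=\mathbb F_q^d$ and $p=q^d$, and take the class of affine hyperplanes. Its VC dimension is at most $d$, because among any $d+1$ points of a hyperplane one lies in the affine span of the others.

There are at most $2q^d$ hyperplanes. The number through one given point exceeds the number through two given points by $q^{d-1}$. So every $z\in\mathbb R^X$ with $\sum_xz_x=0$ satisfies $\sum_H(\sum_{x\in H}z_x)^2=q^{d-1}|z|^2$, where $|z|$ is the Euclidean norm. Hence
$$\max_H\Bigl|\sum_{x\in H}z_x\Bigr|\ge\frac{|z|}{\sqrt{2q}}.\tag{9.1}$$

By Carathéodory's theorem, the multinomial moments up to order $k$ can be matched by a distribution on at most $\binom{p+k}k\le4^p$ vectors of multiplicities. Use this distribution in the construction.

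Let $\mathbf n'$ be the vector of multiplicities of the i.i.d. sample. It is distributed as $p$ independent Poisson variables of mean $\lambda=n/p$, conditioned to have sum $n$. This condition has probability at least $1/(e\sqrt n)$, and each point probability of one of these variables is at most $\lambda^{-1/2}$.

Fix a vector $y$ and a small constant $c_1$. If $|\mathbf n'-y|\le c_1\sqrt n$, then at least $p/2$ of the first $p-1$ coordinates of $\mathbf n'$ are within $2c_1\sqrt\lambda$ of those of $y$. The last coordinate is determined by the others. The assumption on $n$ allows us to take $\lambda\ge c_1^{-2}$, and then
$$\mathbb P\bigl(|\mathbf n'-y|\le c_1\sqrt n\bigr)\le e\sqrt p\,2^p(5c_1)^{p/2}.$$
For small $c_1$ this is at most $4^{-p}/2$. So with probability at least $1/2$, the vector $\mathbf n'$ is farther than $c_1\sqrt n$ from every possible vector of multiplicities of our sample. Inequality (9.1) and the bound $q\le8k^{1/d}$ finish the proof. ∎

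## 10. Comments on the methods and on earlier results

The division into a finite net and an irregular remainder is taken from Major [13, 14]. The proof of (7.1) uses the classical double-sample argument. Upper bounds for particular suprema under limited independence are known: see Narayanan [15] and the references there for random walks, and Suzuki [20] for the star discrepancy. Those results concern the order of magnitude of the supremum, whereas Theorems 1 and 3 concern its distribution.

For a single weighted sum of signs, Diakonikolas, Gopalan, Jaiswal, Servedio and Viola [5] proved that $k$ of order $\varepsilon^{-2}\log^2(1/\varepsilon)$ determines the distribution function up to $\varepsilon$. Example 1 is essentially known; compare Benjamini, Gurel-Gurevich and Peled [2].

For $m$ sums and an arbitrary $k$-wise independent distribution, the bounds known to me require $k$ polynomial in $m$ [6, 8]. Polylogarithmic dependence on $m$ was achieved in [9, 17] for specially constructed generators. The Proposition achieves it for every $k$-wise independent distribution, at the price of a small shift of the level.

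For normal marginals this shift can be removed. Nazarov's inequality [4] says that the maximum of $m$ jointly normal variables of variance 1 lies in a given interval of length $\varepsilon$ with probability at most $\varepsilon(\sqrt{2\log m}+2)$. Together with the Proposition, it shows that $k$-wise independent standard normal variables give every intersection of $m$ half-spaces its Gaussian probability up to $Ck^{-1/2}\log^{7/2}(mk)$.

Several ideas in the proofs are borrowed.

- The use of $L_2$-approximations to partial products goes back to Bazzi [1] and Razborov [18]. Theorem 3(a) is an analogue of Bazzi's theorem on a general product space.
- Random restrictions were used to bound high-degree parts by Linial, Mansour and Nisan [12]. The separation of large and small coefficients follows [5, 17].
- Exponential smoothing of a maximum is familiar from [3].
- The case $p=p'=1$ of Lemma 2 is close to estimates in [7]. Smoothing with a kernel of bounded spectrum was used for limited independence in [6].
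- The exponent in Theorem 2 has the same form as in Rio's Gaussian approximation [19] for regular classes of sets in $\mathbb R^d$, with $k$ in place of the sample size.

I have not determined the correct powers of the logarithms in Theorems 1 and 2, and the constants given by the proofs are very large. The optimality of the exponent in Theorem 2 is proved only for integer $L$.
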